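\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}[1]{\widehat{#1}}

\title{Compressed Sensing using Generative Models, without Nets or Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bora, Jalal, Price and Dimakis proved that a vector near the range of an $L$-Lipschitz generator $G:\R^k\to\R^n$, with inputs of norm at most $r$, can be recovered from $O(k\log(Lr/\delta))$ Gaussian measurements, with an $\ell_2/\ell_2$ guarantee and additive error $O(\delta)$. Their proof keeps $n$ out of this bound by chaining over a sequence of nets. We give a self-contained proof of about a page that uses no net, no chaining, no Gaussian comparison inequality and no bound on the norm of the measurement matrix. We study the amount by which the matrix shrinks $G(z)-x^*$ more than it should. At each fixed $z$, this quantity and its gradient vanish except with exponentially small probability, and integrating the gradient along line segments shows that it is small for all $z$ at once. The resulting error bound has slightly better constants than the original.
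\end{abstract}

\section{Introduction}

In compressed sensing one is given a matrix $A\in\R^{m\times n}$ with $m<n$ and an observation
\[
  y=Ax^*+\eta,
\]
and must estimate the signal $x^*\in\R^n$ despite the noise $\eta$. Some prior knowledge of $x^*$ is required, classically sparsity~\cite{crt,donoho}. Bora, Jalal, Price and Dimakis~\cite{bjpd} proposed to assume that $x^*$ is close to the range of a generative model $G:\R^k\to\R^n$.

Their main theorem~\cite[Theorem 1.2]{bjpd} concerns an $L$-Lipschitz $G$ and a Gaussian $A$ with $m=O(k\log\frac{Lr}{\delta})$ rows. It says that, with probability $1-e^{-\Omega(m)}$, any $\wh z$ that minimizes $\norm{y-AG(z)}$ over $\norm z\le r$ up to an additive $\eps$ obeys
\begin{equation}\label{eq:original}
  \norm{G(\wh z)-x^*}\le 6\min_{\norm z\le r}\norm{G(z)-x^*}+3\norm\eta+2\eps+2\delta .
\end{equation}

The difficult feature of this theorem is that $m$ does not depend on $n$. A union bound controls $A$ on a net of the range of $G$, but $A$ can stretch the vector from a point to the net by a factor of about $\sqrt{n/m}$. A single net therefore puts $n$ inside the logarithm. To avoid this, \cite{bjpd} passes through $\log n$ successively finer nets.

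\textbf{Our Contributions:} We prove the theorem without discretizing anything. Recovery follows once the function
\[
  \varphi(z)=\max\Bigl\{0,\ \tfrac23\norm{G(z)-x^*}-\norm{A(G(z)-x^*)}\Bigr\}
\]
is at most $\delta$ on the whole ball. By the fundamental theorem of calculus, the oscillation of $\varphi$ is controlled by the \emph{average} of $\norm{\nabla\varphi}^{2k}$. The expectation of an average can be computed one point at a time. At one point, $\nabla\varphi$ is zero except with probability $e^{-m/8}$, and otherwise has typical size $O(L)$. Markov's inequality then bounds the failure probability by roughly $e^{-m/8}(16Lr/\delta)^{2k}$.

One lemma proved in this way yields both recovery theorems of~\cite{bjpd}, whose numbering we keep. The first is for ReLU networks.

\begin{theorem}\label{thm:relu}
Let $G:\R^k\to\R^n$ be a ReLU network with $d$ layers of at most $c$ nodes each, and fix $x^*\in\R^n$. Let $A$ have independent $N(0,1/m)$ entries, where $m\ge 2048\,kd\log(c+1)$. With probability at least $1-3e^{-m/64}$, for every $\eta$, every $\eps\ge0$ and every $\eps$-minimizer $\wh z$ of $\norm{y-AG(z)}$ over $\R^k$,
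\[
  \norm{G(\wh z)-x^*}\le 3\min_{z\in\R^k}\norm{G(z)-x^*}+3\norm\eta+\tfrac32\eps .
\]
\end{theorem}

As in~\cite{bjpd}, this is $O(kd\log n)$ measurements when the width is polynomial in $n$. The second theorem is the main one.

\begin{theorem}\label{thm:main}
Let $G:\R^k\to\R^n$ be $L$-Lipschitz, let $0<\delta\le Lr$, and fix $x^*\in\R^n$. Let $A$ have independent $N(0,1/m)$ entries, where
\[
  m\ge 32\,k\log\frac{16Lr}{\delta}.
\]
With probability at least $1-3e^{-m/16}$, for every $\eta$, every $\eps\ge0$ and every $\eps$-minimizer $\wh z$ of $\norm{y-AG(z)}$ over $\norm z\le r$,
\[
  \norm{G(\wh z)-x^*}\le 3\min_{\norm z\le r}\norm{G(z)-x^*}+3\norm\eta+\tfrac32\eps+\tfrac32\delta .
\]
\end{theorem}

Each coefficient is at most its counterpart in~\eqref{eq:original}, and the noise may depend on $A$. When $Lr/\delta\ge2$, the hypothesis on $m$ follows from $m\ge160\,k\log(Lr/\delta)$, so the original theorem follows. The degenerate range $Lr/\delta<2$, where $\log(Lr/\delta)$ can be near zero, is settled in Appendix~\ref{app:small}.

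\section{The Algorithm}

Throughout, $\norm\cdot$ is the Euclidean norm of a vector or the operator norm of a matrix, logarithms are natural, and $B^k(r)$ is the closed ball of radius $r$ about the origin of $\R^k$.

We analyze the estimator of~\cite{bjpd} unchanged. Given a set $Z$ of permitted inputs, it returns $G(\wh z)$ for some \emph{$\eps$-minimizer} $\wh z$, meaning a point of $Z$ with
\[
  \norm{y-AG(\wh z)}\le\inf_{z\in Z}\norm{y-AG(z)}+\eps .
\]
Bora et al.\ search for such a point by gradient descent. How it is found plays no role in the analysis.

\section{Related Work}

The proofs of the Lipschitz theorem that we know of follow two routes. The first is the original one. It combines a covering number estimate, a chain of nets with a separate deviation threshold at each level, a bound on $\norm A$ for the last link, and a union bound over pairs of net points. Later papers reuse or adapt this argument~\cite{dhar,liu-lasso,jiao}, and the survey~\cite{survey} notes that the chaining is there to avoid a worse logarithmic factor. The version with a single net is short, but proves only the weaker bound $m=O(k\log(Lrn/\delta))$. Lower bounds of order $k\log(Lr/\delta)$ appear in~\cite{kamath,liu-lower}.

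The second route estimates a Gaussian width or an entropy integral and then invokes a general theorem, such as Gordon's escape theorem~\cite{gordon} or the matrix deviation inequality~\cite{lmpv}. See~\cite{jiao,chen,adcock} for arguments of this kind with generative priors. The work is then done inside the general theorem, by Gaussian comparison or by chaining. The width estimate needs such a tool too, since a single net again leaves $n$ in the logarithm, as it does in~\cite{jiao}. Our proof uses no result about suprema of random processes or singular values of random matrices.

The ingredients of our proof are classical. Lemma~\ref{lem:segment} is Morrey's inequality with exponent $2k$, and its proof by averaging over segments is the usual one~\cite[Chapter 7]{gt}. Bounding a random function by such an integral inequality goes back at least to Garsia, Rodemich and Rumsey~\cite{grr}, and Sobolev embedding is a standard tool for this in statistics~\cite[Remark 2.2]{yoshida}. Applying a Sobolev inequality to a positive part, whose gradient lives on a small set, is familiar from De Giorgi's method~\cite{degiorgi}. Conditioning on the value of a Gaussian field at a point and then estimating its derivative there is the pattern of the Rice method~\cite{aw}. Our contribution is to combine these into a proof of the recovery theorem; we are not aware of an earlier proof along these lines.

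The last step, Lemma~\ref{lem:recovery}, is a small variation on~\cite[Lemma 4.3]{bjpd}. The count of linear pieces used for Theorem~\ref{thm:relu} is also from~\cite{bjpd}; a sharper count is given in~\cite{scott}.

\section{Theoretical Results}

We first recall how a matrix $A$ with independent $N(0,1/m)$ entries acts on one unit vector $v$. The variable $X=m\norm{Av}^2$ is chi-squared, so $\E e^{sX}=(1-2s)^{-m/2}$ for $s<1/2$. Markov's inequality with $s=(1-t^{-2})/2$ shows that $\Prob(\norm{Av}\le t)$ for $0<t<1$, and $\Prob(\norm{Av}\ge t)$ for $t>1$, are at most
\begin{equation}\label{eq:chernoff}
  \bigl(t^2e^{1-t^2}\bigr)^{m/2}\le e^{-m(t-1)^2/2}.
\end{equation}
Write $p_\gamma=\Prob(\norm{Av}<\gamma)$, which is the same for all unit $v$. The left side of~\eqref{eq:chernoff} gives $p_{2/3}\le e^{-m/8}$.

We need a lower bound that holds for a whole family of vectors $F(z)$ simultaneously. The following function measures how badly it fails.

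\begin{definition}
Let $F:K\to\R^n$ and $0<\gamma<1$. The \emph{shortfall} of $A$ along $F$ is
\[
  \varphi(z)=\max\bigl\{0,\ \gamma\norm{F(z)}-\norm{AF(z)}\bigr\},\qquad z\in K .
\]
\end{definition}

The maximum with zero is essential. It makes the gradient of $\varphi$ vanish wherever $A$ behaves well, so every moment of the gradient carries the small factor $p_\gamma$. This leads to our main lemma.

\begin{lemma}\label{lem:main}
Let $K\subset\R^k$ be a compact convex set with nonempty interior and diameter $D$, and let $F:K\to\R^n$ be $L$-Lipschitz. Let $0<\gamma<1$ and $\delta>0$, and put $\beta=1+\sqrt{3k/m}$. Then
\[
  \norm{AF(z)}\ge\gamma\norm{F(z)}-\delta\qquad\text{for all }z\in K,
\]
except with probability at most $p_\gamma\bigl(1+(4\beta LD/\delta)^{2k}\bigr)$.
\end{lemma}

The three lemmas of this section are proved in Appendix~\ref{app:proofs}. The dimension $n$ never enters the proof of Lemma~\ref{lem:main}, because at a fixed $z$ the matrix acts only on $F(z)$ and on the $k$ columns of the derivative of $F$.

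For a ReLU network the range consists of flat pieces, and scaling removes the slack $\delta$. The next lemma is needed only for Theorem~\ref{thm:relu}.

\begin{lemma}\label{lem:relu}
Under the hypotheses of Theorem~\ref{thm:relu}, the range of $G$ is closed, and except with probability at most $2e^{-m/64}$,
\[
  \norm{A(G(z)-x^*)}\ge\tfrac23\norm{G(z)-x^*}\qquad\text{for all }z\in\R^k .
\]
\end{lemma}

The passage from these bounds to recovery is deterministic.

\begin{lemma}\label{lem:recovery}
Let $y=Ax^*+\eta$. Suppose that $\wh x,\bar x\in\R^n$ satisfy $\norm{y-A\wh x}\le\norm{y-A\bar x}+\eps$, and that
\[
  \norm{A(\wh x-x^*)}\ge\tfrac23\norm{\wh x-x^*}-\delta,\qquad
  \norm{A(\bar x-x^*)}\le2\norm{\bar x-x^*}.
\]
Then $\norm{\wh x-x^*}\le3\norm{\bar x-x^*}+3\norm\eta+\frac32\eps+\frac32\delta$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:relu} and~\ref{thm:main}]
For Theorem~\ref{thm:main}, apply Lemma~\ref{lem:main} with $K=B^k(r)$, $F=G-x^*$ and $\gamma=2/3$. Here $D=2r$, and $\beta\le2$ because $m\ge3k$. The conclusion of the lemma therefore fails with probability at most
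\[
  e^{-m/8}\bigl(1+(16Lr/\delta)^{2k}\bigr)\le 2e^{-m/16}.
\]
Fix a point $\bar x$ of $G(B^k(r))$ nearest to $x^*$. It does not depend on $A$, so by~\eqref{eq:chernoff} we have $\norm{A(\bar x-x^*)}\le2\norm{\bar x-x^*}$ except with probability at most $e^{-m/2}$. Outside these two events, Lemma~\ref{lem:recovery} applies to $\wh x=G(\wh z)$ for every $\eta$, $\eps$ and $\wh z$.

For Theorem~\ref{thm:relu}, use Lemma~\ref{lem:relu} in place of Lemma~\ref{lem:main}, choose $\bar x$ nearest to $x^*$ in $G(\R^k)$, and take $\delta=0$.
\end{proof}

\section{Conclusion}

The recovery theorem for Lipschitz generators follows from a Gaussian computation at a single point and an integration along segments. The factor $(Lr/\delta)^{O(k)}$, which earlier proofs obtain as the size of a net, arises here from Markov's inequality for a moment of order $2k$. The argument uses the parametrization of the signal set, so it does not replace chaining for sets known only through their covering numbers. For a generative model that parametrization is given.

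\appendix
\section{Appendix: Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}

A Lipschitz function is differentiable almost everywhere (Rademacher's theorem). We set the gradient to $0$ where it does not exist and on the boundary of $K$. Let $W$ be a uniformly random point of $K$.

\begin{lemma}\label{lem:segment}
Let $\varphi:K\to\R$ be Lipschitz, and let $M=\bigl(\E_W\norm{\nabla\varphi(W)}^{2k}\bigr)^{1/(2k)}$. Then $\max\varphi-\min\varphi\le4DM$.
\end{lemma}

\begin{proof}
Fix $z\in K$. For $0<t\le1$, the point $W_t=z+t(W-z)$ is uniform on a subset of $K$ of volume $t^k\operatorname{vol}(K)$. Hence
\[
  \E_W\norm{\nabla\varphi(W_t)}\le\bigl(\E_W\norm{\nabla\varphi(W_t)}^{2k}\bigr)^{1/(2k)}\le\bigl(t^{-k}M^{2k}\bigr)^{1/(2k)}=\frac{M}{\sqrt t}.
\]
The function $t\mapsto\varphi(W_t)$ is Lipschitz. Since each $W_t$ has a density, its derivative is $\langle\nabla\varphi(W_t),W-z\rangle$ for almost every $(t,W)$. Therefore
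\[
  |\E_W\varphi(W)-\varphi(z)|\le D\int_0^1\E_W\norm{\nabla\varphi(W_t)}\,dt\le 2DM .
\]
So all values of $\varphi$ lie within $2DM$ of one number.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\varphi$ be the shortfall of $A$ along $F$. It is Lipschitz for every $A$, and we must bound $\Prob(\max\varphi>\delta)$.

\emph{The gradient at one point.} Fix an interior point $z$ at which $F$ has a derivative $J\in\R^{n\times k}$, so that $\norm J\le L$. We claim that
\begin{equation}\label{eq:point}
  \E_A\norm{\nabla\varphi(z)}^{2k}\le p_\gamma\,(\beta L)^{2k}.
\end{equation}
If $\varphi(z)=0$, then $z$ minimizes $\varphi$, and so $\nabla\varphi(z)=0$. This settles the case $F(z)=0$. Otherwise put $v=F(z)/\norm{F(z)}$. Then $\nabla\varphi(z)=0$ outside the event $\norm{Av}<\gamma$, which has probability $p_\gamma$.

Almost surely $Av\ne0$. Condition on a value of $Av$ with $0<\norm{Av}<\gamma$, and put $u=Av/\norm{Av}$ and $P=I-vv^\top$. By the chain rule,
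\[
  \nabla\varphi(z)=J^\top(\gamma v-A^\top u)=(\gamma-\norm{Av})\,J^\top v-J^\top(AP)^\top u .
\]
The first term has norm at most $L$. Because $A$ is Gaussian, $AP$ is independent of $Av$. So the second term is conditionally a centered Gaussian vector in $\R^k$ with covariance $J^\top PJ/m\preceq(L^2/m)I$. A standard Gaussian $g\in\R^k$ has
\[
  \E\norm g^{2k}=k(k+2)\cdots(3k-2)\le(3k)^k,
\]
so the second term has conditional $L^{2k}$ norm at most $L\sqrt{3k/m}$. By the triangle inequality in $L^{2k}$, the conditional expectation of $\norm{\nabla\varphi(z)}^{2k}$ is at most $(\beta L)^{2k}$. This proves~\eqref{eq:point}.

\emph{All points at once.} Let $M$ be as in Lemma~\ref{lem:segment}. The bound~\eqref{eq:point} holds for almost every $z$, so Fubini's theorem gives $\E_AM^{2k}\le p_\gamma(\beta L)^{2k}$. By Markov's inequality,
\[
  \Prob(4DM>\delta)\le p_\gamma\,(4\beta LD/\delta)^{2k}.
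\]
Looking at any one fixed point of $K$ shows that $\Prob(\min\varphi>0)\le p_\gamma$. Outside these two events, Lemma~\ref{lem:segment} gives $\max\varphi\le4DM\le\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relu}}

We use the fact that $c$ hyperplanes cut an affine space of dimension at most $k$ into at most $\sum_{i=0}^k\binom ci\le(c+1)^k$ cells~\cite[Proposition 6.1.1]{matousek}.

\begin{proof}
Consider one layer acting on a polyhedron of dimension at most $k$. On the affine hull of the polyhedron, the input to each node is either constant or changes sign across a hyperplane. The layer is affine on each closed cell cut out by these hyperplanes. It thus maps the polyhedron onto a union of at most $(c+1)^k$ polyhedra of dimension at most $k$. By induction, $G(\R^k)$ is a union of at most $(c+1)^{kd}$ such polyhedra. In particular it is closed, and $G(\R^k)-x^*$ is covered by at most $(c+1)^{kd}$ nonzero linear subspaces of dimension at most $k+1\le 2k$.

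Let $V$ be one of these subspaces, of dimension $j$. Apply Lemma~\ref{lem:main} to a linear isometry from $B^j(1)$ onto the unit ball of $V$, with $\gamma=3/4$ and $\delta=1/12$. Here $L=1$, $D=2$, $\beta\le2$, and $p_{3/4}\le e^{-m/32}$ by~\eqref{eq:chernoff}. Except with probability at most $2\cdot192^{4k}e^{-m/32}$, every unit vector $x\in V$ has $\norm{Ax}\ge\frac34-\frac1{12}=\frac23$, and hence $\norm{Ax}\ge\frac23\norm x$ on all of $V$. Since $192^4\le2^{31}\le(c+1)^{31d}$, a union bound over the subspaces leaves failure probability at most
\[
  2(c+1)^{32kd}e^{-m/32}\le2e^{-m/64}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:recovery}}

\begin{proof}
The hypotheses and the triangle inequality give
\[
  \tfrac23\norm{\wh x-x^*}-\delta\le\norm{A\wh x-y}+\norm\eta\le\norm{A\bar x-y}+\norm\eta+\eps\le2\norm{\bar x-x^*}+2\norm\eta+\eps .
\]
Add $\delta$ and multiply by $3/2$.
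\end{proof}

\section{Appendix: Further Consequences}

Theorems~\ref{thm:relu} and~\ref{thm:main} do not depend on this appendix.

\subsection{The range $Lr/\delta<2$}\label{app:small}

Put $\kappa=Lr/\delta$. We check that $O(k\log\kappa)$ measurements give~\eqref{eq:original} even when $\kappa<2$. Let $\bar z$ minimize $\norm{G(z)-x^*}$ over $B^k(r)$. If $\norm{\wh z-\bar z}\le2\delta/L$, then $\norm{G(\wh z)-G(\bar z)}\le2\delta$ and~\eqref{eq:original} is immediate. This always happens when $\kappa\le1$.

Let $1<\kappa<2$ and $m\ge40960\,k\log\kappa$. By the parallelogram law, every other $\wh z\in B^k(r)$ lies in the ball $K$ with center $-\bar z$ and diameter $D=4(\delta/L)\sqrt{\kappa^2-1}$. Apply Lemma~\ref{lem:main} to $G-x^*$ on this ball, with $\gamma=2/3$. Since $\kappa^2-1\le5\log\kappa$ and $\beta^2\le2+6k/m$,
\[
  (4\beta LD/\delta)^{2k}=\bigl(256\beta^2(\kappa^2-1)\bigr)^k\le(1+2560\log\kappa)^k\le e^{m/16}.
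\]
As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:recovery} with $\bar x=G(\bar z)$ now gives~\eqref{eq:original} with probability at least $1-3e^{-m/16}$.

\subsection{The Set-Restricted Eigenvalue Condition}

Bora et al.\ derive their theorem from the following property, which they call the S-REC~\cite[Lemma 4.1]{bjpd}:
\[
  \norm{A(G(z)-G(z'))}\ge(1-\alpha)\norm{G(z)-G(z')}-\delta\qquad\text{for all }z,z'\in B^k(r).
\]
It is a special case of Lemma~\ref{lem:main}. The map $F(z,z')=G(z)-G(z')$ is $\sqrt2L$-Lipschitz on $B^k(r)\times B^k(r)\subset\R^{2k}$, a convex set of diameter $2\sqrt2r$. If $0<\alpha<1$, $\delta\le Lr$ and $m\ge16\alpha^{-2}k\log(32Lr/\delta)$, the property therefore fails with probability at most
\[
  e^{-\alpha^2m/2}\bigl(1+(32Lr/\delta)^{4k}\bigr)\le2e^{-\alpha^2m/4}.
\]
This matches the dependence on $\alpha$ in~\cite{bjpd}.

\subsection{Other measurement matrices}

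The proof of Lemma~\ref{lem:main} uses the Gaussian law only for~\eqref{eq:point}. Suppose instead that every unit vector $v$ satisfies $\Prob(\norm{Av}<\gamma)\le p$ and $\E\norm{Av}^{4k}\le b^{4k}$. With $z$ and $J$ as before, every unit $w\in\R^k$ has
\[
  |\langle\nabla\varphi(z),w\rangle|\le(\norm{Jw}+\norm{AJw})\,\mathbf 1_{\{\varphi(z)>0\}}.
\]
By Cauchy--Schwarz, $\E_A\langle\nabla\varphi(z),w\rangle^{2k}\le\sqrt p\,((1+b)L)^{2k}$. For $w$ uniform on the unit sphere and any $a\in\R^k$,
\[
  \E_w\langle a,w\rangle^{2k}=\frac{1\cdot3\cdots(2k-1)}{k(k+2)\cdots(3k-2)}\norm a^{2k}\ge\frac{k!}{(3k)^k}\norm a^{2k}\ge(\norm a/3)^{2k}.
\]
Averaging over $w$ shows that~\eqref{eq:point}, and hence Lemma~\ref{lem:main}, hold with $\sqrt p$ in place of $p_\gamma$ and $3(1+b)$ in place of $\beta$.

For example, let $\sqrt m\,A$ have independent, identically distributed subgaussian entries of mean $0$ and variance $1$. Then $\Prob(|\norm{Av}-1|\ge t)\le2e^{-c_0mt^2}$ for all $t\ge0$, where $c_0>0$ depends only on the subgaussian norm~\cite[Theorem 3.1.1]{vershynin}. For fixed $\gamma$ and $m\ge k$ this gives $p\le2e^{-\Omega(m)}$ and $b=O(1)$. Both theorems thus hold for such matrices, with different constants in the number of measurements and in the probability.

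\end{document}
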